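# Steering Through Collapse: The Exact Criterion and Convergence Rate of Feynman–Kac Diffusion Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Feynman–Kac steering samples a product or ratio of pretrained diffusion models by weighting and resampling $N$ particles. Lee et al. (2026) found that the intermediate densities can have infinite mass, a phenomenon they call *Marginal Path Collapse*, and argued that this breaks the sampler. We determine when the sampler fails and how fast it converges otherwise. Both answers come from a sequence of *survival exponents*, which depend on the schedules and the algorithm but not on the compactly supported data.

If these exponents stay positive, the sampler reaches its target, even through a collapse. Its error is $N^{-\rho+o(1)}$ for an explicit $\rho$, with matching upper and lower bounds. If they turn negative, the output escapes to infinity as $N$ grows. Only the critical value zero is left undecided.

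Normalizability of the path is therefore not necessary for convergence, and it guarantees no particular rate. For example, the standard corrector for a product of $n\ge2$ variance-exploding experts converges no faster than roughly $N^{-1/n}$. A Gaussian correction restores the rate $N^{-1/2}$ without changing the exponents or the target.

## 1 Introduction

Guidance, products of experts and Bayesian composition all steer diffusion models along a path $h_t=\prod_i (q^{(i)}_t)^{\gamma_i(t)}$. Feynman–Kac correctors (Skreta et al., 2025) follow this path with weighted particles that are resampled from time to time. Their purpose is to make the error vanish as the number of particles grows.

**Path existence and sampler failure.** Lee et al. (2026) showed that mismatched noise schedules and negative exponents can give $\int h_t=\infty$ between two valid endpoints. Their Path Existence Criterion detects this, and their method ACE removes it by varying the exponents. They also argue that a weighted sampler which crosses a collapse ends at the wrong law.

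Their criterion, however, concerns the functions $h_t$ and does not involve the particles. Standard particle theory cannot supply the link, because it normalizes every intermediate target. We ask when the particle sampler converges, and at what rate.

**What collapse does to the particles.** Collapse does not bias the weights. It gives very large weights to the few particles at distance of order $\sqrt{\log N}$ from the origin. Resampling copies those particles and leaves only about $N^\theta$ in the region that matters for the target. The sign of $\theta$ decides the outcome.

Our contributions are the following (Table 1).

**1. Criterion.** We compute the survival exponents by a recursion of quadratic programs. Positive exponents imply convergence. A negative exponent implies that the output escapes to infinity, however long the path remains normalizable afterwards (Theorem 2.3).

**2. Rate.** In the convergent case we find the exact exponent of the error. This also covers paths that never collapse but whose weights have infinite variance.

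**3. Correction.** One Gaussian factor and one linear drift give the rate $N^{-1/2}$ whenever the initial and final precision matrices are positive definite (Theorem 2.5).

| | Standard particle theory | Lee et al. (2026) | This paper |
|---|---|---|---|
| Collapsed paths | Excluded | Detected and modified | Analysed as they are |
| Criterion | Sufficient for convergence | Sharp for $\int h_t<\infty$ | Sharp for convergence |
| Error | $N^{-1/2}$ under moment conditions | Not analysed | Exact exponent $\rho$ |

*Table 1: Comparison with earlier results.*

## 2 Method

**Step 1.** Extract a linear control system from the schedules and the proposal.

**Step 2.** Compute the survival exponents and the rate on the resampling grid.

**Step 3.** If the rate is below $1/2$, or the population does not survive, apply the Gaussian correction.

### 2.1 Preliminaries: Compositions and Particles

Let $q_t^{(i)}$ be the density of $\alpha^{(i)}_tG+\beta^{(i)}_tY^{(i)}$ in $\mathbb R^{d_i}$, where $G$ is standard Gaussian and $Y^{(i)}$ is bounded and independent of $G$. The schedules and the real exponents $\gamma_i$ are $C^1$ on $[0,T]$, and $\alpha_t^{(i)}>0$. Thus $T$ is the last steering time, written $t_{\rm end}$ by Lee et al. For linear maps $\pi_i:\mathbb R^d\to\mathbb R^{d_i}$, put

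$$
h_t(x)=\prod_i q_t^{(i)}(\pi_ix)^{\gamma_i(t)},\qquad C_t=\sum_i\frac{\gamma_i(t)}{(\alpha_t^{(i)})^2}\,\pi_i^\top\pi_i .\tag{1}
$$

The sampler also uses a velocity $v_t$ and a noise level $\sigma_t$. We need only the following structure.

**Assumption 2.1.** We have
$$\log h_t(x)=-\tfrac12x^\top C_tx+r_t(x),\qquad v_t(x)=a_tx+u_t(x).$$
The matrix $C_t$ is symmetric and $C^1$ in $t$, with $C_0\succ0$. The matrix $a_t$ is continuous, and $\sigma_t\ge0$ is $C^1$. The functions $r,\partial_tr,\nabla r,\nabla^2r,u,\nabla u$ are jointly continuous. The last four are bounded, and $|\partial_tr|\le K(1+|x|)$.

This holds for (1) whenever $C_0\succ0$ and $v$ is a linear combination, with continuous coefficients, of the experts' velocities and scores (Appendix A.1). The function $h_t$ is integrable if $C_t\succ0$, and it collapses if $C_t$ has a negative eigenvalue. This is the criterion of Lee et al. When $C_T\succ0$, the target is $p_T=h_T/\int h_T$.

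**The weighted dynamics.** Let $s_t=\nabla\log h_t$. Draw $X_0\sim\mathcal N(0,C_0^{-1})$, and let $w_0$ be $h_0(X_0)$ divided by the density of that Gaussian at $X_0$. This initial weight is constant if the experts start from pure noise. Then

$$
dX_t=\Big(v_t+\frac{\sigma_t^2}{2}s_t\Big)(X_t)\,dt+\sigma_t\,dW_t,\qquad d\log w_t=g_t(X_t)\,dt,\tag{2}
$$

where $g=\partial_t\log h+\nabla\!\cdot v+v\cdot s$. These are the dynamics of both the Feynman–Kac corrector and ACE.

**The particle sampler.** Fix a grid $0=t_0<\dots<t_m=T$ and run $N$ independent copies of (2). At each of $t_1,\dots,t_{m-1}$, draw $N$ particles independently in proportion to the weights, reset the weights to one, and continue independently. The output $\hat p^N$ is the normalized weighted empirical measure at time $T$.

### 2.2 Collapse Does Not Bias the Weights

**Proposition 2.2.** Under Assumption 2.1, for every $t\in[0,T]$ and measurable $f\ge0$,
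$$\mathbb E[w_tf(X_t)]=\int f\,h_t\,dx .$$

The proof is in Appendix A.2. The mean weight can therefore be infinite during a collapse and finite again afterwards. Without resampling, the law of large numbers gives convergence to $p_T$. Any failure must come from resampling.

### 2.3 The Survival Criterion and the Exact Rate

Define
$$b_t=a_t-\tfrac{\sigma_t^2}{2}C_t,\qquad \Lambda_t=\dot C_t+C_ta_t+a_t^\top C_t .$$
For $z=(x,\eta)$ in $H=\mathbb R^d\times L^2([0,T];\mathbb R^d)$, let $\phi$ solve

$$\dot\phi_t=b_t\phi_t+\sigma_t\eta_t,\qquad \phi_0=x.\tag{3}$$

We use four quadratic forms on $H$:

$$
I_t=\tfrac12x^\top C_0x+\tfrac12\int_0^t|\eta|^2,\qquad Q_t=-\tfrac12\int_0^t\phi^\top\Lambda\phi,
$$
$$
J_t=I_t-Q_t,\qquad A_k=I_{t_k}-Q_{t_{k-1}} .
$$

The **survival exponents** are $\theta_0=1$ and

$$
\theta_k=1+\inf\big\{J_{t_k}(z):\ A_l(z)\le\theta_{l-1}\text{ for }1\le l\le k\big\}.\tag{4}
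$$

Compute them for $k=1,\dots,m-1$, stopping at the first value that is not positive. We speak of **survival** if all are positive, and of **extinction** if the recursion stops at a negative value. The remaining case, in which it stops at zero, is **critical**.

In the case of survival, with $C_T\succ0$, define

$$
R_k=\max\Big\{2,\ \sup_{z\ne0}\frac{A_k(z)}{J_T(z)}\Big\},\qquad \rho=\min_{1\le k\le m}\frac{\theta_{k-1}}{R_k}.\tag{5}
$$

Lemma A.1 shows that $\rho\in(0,\frac12]$. None of these quantities depends on $r$ or $u$, so none depends on the data.

**Theorem 2.3 (Survival criterion and exact rate).** Suppose Assumption 2.1 holds and $C_T\succ0$. Let $N\to\infty$.

1. **Survival.** For every $\varepsilon>0$,
$$\sup_{|f|\le1}\mathbb P\big(|\hat p^N(f)-p_T(f)|>N^{-\rho+\varepsilon}\big)\to0 .$$
In particular, the law of a draw from $\hat p^N$ converges to $p_T$ in total variation. The exponent is exact: for every bounded Borel set $B$ of positive volume,
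$$\frac{\log|\hat p^N(B)-p_T(B)|}{\log N}\to-\rho\quad\text{in probability.}$$

2. **Extinction.** There is $c>0$ such that
$$\hat p^N\big(|x|\le c\sqrt{\log N}\big)\to0\quad\text{in probability.}$$
In particular, the total variation distance between the output law and $p_T$ tends to one.

Part 2 is proved in Appendix B and Part 1 in Appendix C.

**Interpretation.** A noise history near $\sqrt{\log N}\,z$ has probability about $N^{-I_t}$ and earns weight about $N^{Q_t}$. During stage $k$, about $N^{\theta_{k-1}-A_k(z)}$ particles follow it, provided this count has never fallen below one. That proviso is the constraint in (4). Taking $z=0$ explains the count $N^{\theta_k}$ near the origin.

By Lemma A.1, $\theta_k=1$ if $C_{t_k}\succeq0$, and $\theta_k<1$ otherwise. The Path Existence Criterion thus marks where $\theta_k$ drops below one. Failure begins where it drops below zero.

### 2.4 Evaluating the Criterion

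For experts on coordinate blocks, $C_t$ and the usual choices of $a_t$ are diagonal. If also $\sigma>0$, then (4) is a convex program in the variables $y_j=\phi_j^2$. Indeed, $Q_t$ is linear in $y$, and the running cost in $I_t$ is the convex function $\sum_j(\dot y_j-2b_{jj}y_j)^2/(8\sigma^2y_j)$.

Several cases are more explicit. For a matrix $M$ with real spectrum, let $\lambda_+(M)$ be the positive part of its largest eigenvalue.

**Proposition 2.4 (Explicit forms).** Assume the hypotheses of Theorem 2.3.

(a) *One resampling step.* Let $m=2$ and $p^*=\sup\{p:\mathbb E\,w_{t_1}^p<\infty\}$. Then
$$\theta_1=\min\{1,\ 2-1/p^*\}.$$

(b) *Deterministic transport.* Let $\sigma=0$, let $C_t$ and $a_t$ be scalar, and put $c(t)=C_te^{2\int_0^ta}/C_0$. Then
$$\theta_k=1+\frac{\min\{0,c(t_k)\}}{\max_{l<k}c(t_l)}.$$
In the case of survival,
$$\rho=\min\Big\{\tfrac12\min_{k<m}\theta_k,\ \frac{c(T)}{\max_{k<m}c(t_k)}\Big\}.$$

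(c) *Shallow collapse.* Let $\dot S=bS+Sb^\top+\sigma^2\mathrm{Id}$ with $S_0=C_0^{-1}$. On every grid,
$$\theta_k\ge1-\lambda_+(-S_{t_k}C_{t_k})\exp\int_0^{t_k}\lambda_+(-S_t\Lambda_t)\,dt .$$

(d) *Frequent resampling.* Put $\tilde b=a+\frac{\sigma^2}{2}C$, and let $\dot\Sigma=\tilde b\Sigma+\Sigma\tilde b^\top-\sigma^2\mathrm{Id}$ with $\Sigma_T=C_T^{-1}$. Uniformly over grids of mesh $\Delta$,
$$R_k=\max\{2,\lambda_+(C_{t_k}\Sigma_{t_k})\}+O(\Delta).$$
On every grid, $R_1\ge\lambda_+(C_0\Sigma_0)$.

The proof is in Appendix D. Part (a) gives the simplest form of the phenomenon. Path existence requires the weight to have a first moment, whereas the threshold for convergence is the moment of order **one half**.

### 2.5 A Gaussian Correction

**Theorem 2.5 (Restoring the Monte Carlo rate).** Suppose Assumption 2.1 holds and $C_T\succ0$. Choose any $C^1$ path $\bar C_t\succ0$ from $C_0$ to $C_T$. Run the sampler with
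$$\bar h_t(x)=h_t(x)\,e^{-\frac12x^\top(\bar C_t-C_t)x},\qquad \bar v_t(x)=u_t(x)-\tfrac12\bar C_t^{-1}\dot{\bar C}_t\,x .$$
The target is still $p_T$, and the weights have moments of every order. On every grid, $\hat p^N(f)-p_T(f)=O_{\mathbb P}(N^{-1/2})$ for bounded $f$.

The proof is in Appendix D. The drift cancels the quadratic part of $g$. Kim, Ahn and Chertkov (2026) identified such a cancellation for experts with a shared schedule and a normalizable path. The Gaussian factor makes it available on collapsed paths.

## 3 Examples

**Example 3.1 (Twice the admissible guidance).** Let $h_t=q_t^{(1)}(q_t^{(2)}/q_t^{(3)})^\omega$ with $\omega>0$, on a common space and with arbitrary bounded data. Give the first two experts the schedule $1-t$. Give the third the custom schedule of Lee et al., which factors as $(1-t)(1-3t+4t^2)$. Use the first expert's velocity, take $T\in[3/4,1)$, and resample once, at $t_1=3/8$. Then
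$$c(t)=1+\omega-\frac{\omega}{(1-3t+4t^2)^2}.$$
Its minimum is $c(3/8)=1-\omega/\omega_c$, where $\omega_c=49/207$. Its maximum is $c(T)$. For $\sigma=0$, Proposition 2.4(b) gives three regimes.

| Guidance | Path | Sampler |
|---|---|---|
| $\omega<\omega_c$ | Exists | Converges, $\rho=1/2$ |
| $\omega_c<\omega<2\omega_c$ | Collapses | Converges, $\rho=1-\omega/(2\omega_c)$ |
| $\omega>2\omega_c$ | Collapses | Escapes to infinity |

Both outcomes also occur on collapsed paths at every constant $\sigma>0$. Proposition 2.4(c) gives survival, on all grids at once, for $\omega$ slightly above $\omega_c$. For extinction, test (4) with $\eta=0$ and $I_{t_1}=1$. Since $\dot c\le0$ and $C_t\le(1-t)^{-2}$ on $[0,3/8]$,
$$Q_{t_1}=-\int_0^{3/8}\dot c(t)\,e^{-\sigma^2\int_0^tC}\,dt\ \ge\ \frac{\omega}{\omega_c}\,e^{-3\sigma^2/5}.$$
Hence $\theta_1<0$ when $\omega>2\omega_ce^{3\sigma^2/5}$.

**Example 3.2 (Removing a collapse can be slow).** In Example 3.1 with $\sigma=0$, add a bump $\nu t(T-t)$ to the first exponent, in the manner of ACE. For large $\nu$ the path exists everywhere. However, $\rho=c(T)/c(3/8)$ is then of order $1/\nu$. A normalizable path with a fixed target can therefore have an arbitrarily small convergence exponent.

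**Example 3.3 (A product of $n$ experts).** Take $n$ experts on $\mathbb R^d$ with exponent one, $\beta_t=1$, and a common smooth schedule with $\dot\alpha_t<0$. The standard corrector uses $\sigma_t^2=-\frac{d}{dt}\alpha_t^2$ and the drift $\sigma_t^2s_t$. Then
$$C_t=n/\alpha_t^2,\qquad \tilde b=0,\qquad \Sigma_t=\alpha_T^2/n+\alpha_t^2-\alpha_T^2 .$$
There is no collapse. By Proposition 2.4(d),
$$\sup_{\text{grids}}\rho=\frac{1}{\max\{2,\ n-(n-1)\alpha_T^2/\alpha_0^2\}},$$
and fine grids approach the supremum. For $n\ge2$, it tends to $1/n$ as $\alpha_T/\alpha_0\to0$.

## 4 Discussion

**Relation to path existence.** The integrability theorem of Lee et al. is unaffected. Their further claim, that any collapse gives the weighted sampler the wrong terminal law, is false by Example 3.1. Their worked Gaussian example concerns the unweighted diffusion and does not conflict with our results.

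**Collapse at the final time.** If $C_T$ has a negative eigenvalue, the output escapes to infinity on every noncritical grid (Remark B.3). This supports their diagnosis for collapses that last until sampling stops.

**Adaptive resampling.** Suppose a rule, such as an effective-sample-size test, selects resampling times from a fixed finite set. For each possible grid, the fixed-grid run can be coupled to agree with the adaptive run whenever the rule selects that grid. There are finitely many grids, so Theorem 2.3 applies to the selected one whenever it is noncritical.

**Scope and limitations.** The results are asymptotic in $N$, with the dimension, $T$ and the grid fixed. The exponents do not depend on the data, but the number of particles needed to observe them does, and it may be very large. We assume exact scores, exact integration between grid points, and multinomial resampling. We do not treat the critical case or the final passage from $T$ to zero noise.

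## 5 Related Work

**Inference-time steering.** The dynamics (2) come from Skreta et al. (2025) and Lee et al. (2026). Strasman et al. (2026) prove $N^{-1/2}$ bounds that include model error, assuming bounded potentials. Kim, Ahn and Chertkov (2026) bound the instantaneous log-weight rate on normalizable paths. Proposition 2.2 is the time-reversal identity behind escorted free-energy estimation (Vaikuntanathan and Jarzynski, 2008). Our only addition there is that it needs no normalizability.

**Particle methods.** Classical limit theorems require integrable weights, and finite variances for the rate $N^{-1/2}$ (Del Moral, 2004; Douc and Moulines, 2008). We use their martingale decomposition. Deligiannidis et al. (2024) study unbounded weights in one stage of importance sampling. Caffarel, Del Moral and de Montella (2024) exhibit a different instability of Gaussian particle systems, which appears as time grows. We know of no earlier convergence criterion for resampling through non-normalizable targets, and of no earlier form of the exponent (5).

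**Populations on a logarithmic scale.** Discarding paths whose expected count falls below one is a familiar idea from random energy models and branching processes (Derrida, 1985; Berestycki et al., 2015). The closest rigorous work is by Desmarais, Schertzer and Talyigás (2025). They derive a recursion for the logarithmic profile of a one-dimensional branching walk under Gibbs selection. Lemma B.2 is a path-space analogue, proved by the same first- and second-moment method. Variational descriptions of the weight's tail in harmonic potentials appear in Nickelsen and Engel (2011). The main additional arguments here show that extinction is irreversible and that the error has a matching lower bound.

## 6 Conclusion

Feynman–Kac steering can cross a collapse as long as resampling leaves a growing number of particles near the origin. Outside the critical case, recursion (4) decides whether it does. Formula (5) then gives the exact convergence exponent, for collapsed and normalizable paths alike.

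# Appendix

Constants $K<\infty$ and $c>0$ may change from line to line and never depend on $N$. We write *whp* for "with probability tending to one".

## A The Weighted Dynamics and the Control System

### A.1 Verification of Assumption 2.1

For one expert,
$$\log q_t(x)=-\frac{|x|^2}{2\alpha_t^2}-\frac{d_i}{2}\log(2\pi\alpha_t^2)+\log\mathbb E\exp\Big(\frac{\beta_t\,x\cdot Y}{\alpha_t^2}-\frac{\beta_t^2|Y|^2}{2\alpha_t^2}\Big).$$
The gradient and Hessian of the last term are bounded multiples of the posterior mean and covariance of $Y$. Both are bounded because $Y$ is. Its time derivative is $O(1+|x|)$ for the same reason.

The expert's velocity is
$$\frac{\dot\alpha_t}{\alpha_t}x+\Big(\dot\beta_t-\beta_t\frac{\dot\alpha_t}{\alpha_t}\Big)\mathbb E[Y\mid x].$$
The second term is bounded and has a bounded gradient. Linear maps and linear combinations preserve these properties.

### A.2 Proof of Proposition 2.2

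Put $\mu=v+\frac{\sigma^2}{2}s$. The noise is additive and $\nabla\mu$ is bounded. For fixed $W$, the map $X_0\mapsto X_t$ is therefore a $C^1$ diffeomorphism with Jacobian $\exp\int_0^t\nabla\!\cdot\mu$. Changing variables gives
$$\mathbb E[w_tf(X_t)]=\int f(y)\,\mathbb E\Big[h_0(Y_t)\exp\int_0^t(g-\nabla\!\cdot\mu)_{t-\tau}(Y_\tau)\,d\tau\Big]dy .$$
Here $Y_0=y$ and $dY_\tau=-\mu_{t-\tau}(Y_\tau)d\tau+\sigma_{t-\tau}d\tilde W_\tau$, with the Brownian motion $\tilde W_\tau=W_{t-\tau}-W_t$. Itô's formula gives
$$d\log h_{t-\tau}(Y_\tau)+(g-\nabla\!\cdot\mu)\,d\tau=\sigma s\cdot d\tilde W_\tau-\tfrac12\sigma^2|s|^2d\tau .$$
So the bracket equals $h_t(y)$ times a stochastic exponential. Its integrand is bounded by $K(1+|y|+\sup_{\tau'\le\tau}|\tilde W_{\tau'}|)$. Under this linear-growth bound the exponential has mean one, by Beneš's criterion (Karatzas and Shreve, 1991, Corollary 3.5.16). ∎

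### A.3 Two Properties of the Control System

**Lemma A.1 (Time reversal).** With $\tilde\eta=\eta-\sigma C\phi$,
$$J_t=\tfrac12\phi_t^\top C_t\phi_t+\tfrac12\int_0^t|\tilde\eta|^2 .\tag{A.1}$$
If $C_T\succ0$, then $J_T\ge cI_T$. Every $\theta_k$ reached by the recursion is finite. It equals one if $C_{t_k}\succeq0$ and is less than one otherwise.

*Proof.* By (3),
$$\tfrac{d}{dt}\big(\tfrac12\phi^\top C\phi\big)=\tfrac12\phi^\top\Lambda\phi-\tfrac{\sigma^2}{2}|C\phi|^2+\sigma\eta\cdot C\phi .$$
Completing the square gives (A.1). Since $\dot\phi=\tilde b\phi+\sigma\tilde\eta$, the map $z\mapsto(\phi_t,\tilde\eta)$ is a bounded isomorphism of $H$ for each $t$. This gives $J_T\ge cI_T$. It also shows that $J_t$ takes negative values exactly when $C_t$ has a negative eigenvalue.

While the earlier exponents are positive, all small $z$ are feasible in (4). This proves the comparison with one. Finally, $|Q_t|\le KI_t$, so the constraints bound $I_{t_1},\dots,I_{t_k}$ in turn. Hence $\theta_k$ is finite. ∎

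**Lemma A.2 (Returning to the origin is never optimal).** Let $z\in H$ have $\phi_T=0$ and $\phi\not\equiv0$. Put $\tau=\sup\{t:\phi_t\ne0\}$, and choose $k$ with $t_{k-1}<\tau\le t_k$. There are $\delta>0$ and $z'\in H$, differing from $z$ only in the control after $t_{k-1}$, such that
$$A_l(z')\le A_l(z)-\delta\quad(k\le l\le m),\qquad J_T(z')\le J_T(z)-\delta .$$

*Proof.* Take $\tau'\in(t_{k-1},\tau)$ and switch off the control after $\tau'$. Call the result $z'$, and put $\delta=\frac14\int_{\tau'}^\tau|\eta|^2$.

Solve (3) backwards from $\phi_\tau=0$. Cauchy–Schwarz gives $|\phi_t|^2\le K(\tau-\tau')\delta$ on $[\tau',\tau]$, with $K$ independent of $\tau'$. In particular $\delta>0$. The old path vanishes after $\tau$, and the new path is bounded by $K|\phi_{\tau'}|$ after $\tau'$. Thus
$$|Q_t(z')-Q_t(z)|\le K(\tau-\tau')\delta\quad\text{for all }t.$$
On the other hand, $I_t(z')\le I_t(z)-2\delta$ for $t\ge\tau$. Choose $\tau'$ so that $K(\tau-\tau')\le1$. ∎

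## B The Population on a Logarithmic Scale

This section does not assume $C_T\succ0$.

### B.1 Noise Histories

Split the noise into independent blocks $\xi=(\xi_1,\dots,\xi_m)$. Block $\xi_k$ is the Brownian increment path on $[t_{k-1},t_k]$, and $\xi_1$ also contains $X_0$. Give these spaces the supremum norm. Their Cameron–Martin space is $H$, through $(x,\eta)\mapsto(x,\int_0^\cdot\eta)$.

Let $I^k$ be the rate function of block $k$, equal to $+\infty$ off its Cameron–Martin space. Then $I_{t_k}=\sum_{l\le k}I^l$. Put $Q^k=Q_{t_k}-Q_{t_{k-1}}$.

Because $\sigma$ is $C^1$, integration by parts defines $X$ and $\phi$ for every continuous noise path. The map $\xi\mapsto\phi$ is continuous and linear, and each $Q_t$ is a continuous quadratic form.

Write $G_1=w_{t_1}$ and $G_k=w_{t_k}/w_{t_{k-1}}$ for $k\ge2$. The drift in (2) is $b_tx+O(1)$, and $g_t(x)=-\frac12x^\top\Lambda_tx+O(1+|x|)$. Gronwall's inequality gives the deterministic bounds

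$$\sup_t|X_t-\phi_t(\xi)|\le K,\qquad|\log G_k-Q^k(\xi)|\le K(1+\|\xi_{1:k}\|).\tag{B.1}$$

We use Schilder's theorem for Gaussian measures (Deuschel and Stroock, 1989, §3.4). For any collection $\zeta$ of blocks, with lower semicontinuous rate function $I$, as $y\to\infty$,
$$\mathbb P(\zeta/\sqrt y\in U)\ge e^{-y\inf_UI-o(y)},\qquad\mathbb P(\zeta/\sqrt y\in F)\le e^{-y\inf_FI+o(y)}$$
for open $U$ and closed $F$. The laws are also exponentially tight. Hence there is a compact product set $\mathcal K$ whose $k$th factor contains $\xi_k/\sqrt{\log N}$ with probability at least $1-N^{-2}$ for large $N$. The sampler draws $mN$ blocks, so whp every rescaled history lies in $\mathcal K$.

**Lemma B.1.** Let $\chi$ be a continuous quadratic form with $\chi\le(1-\delta)I$ for some $\delta\in(0,1)$. Then $\mathbb E\exp(\chi(\zeta)+c\|\zeta\|^2)<\infty$ for some $c>0$.

*Proof.* Since $\|\cdot\|^2\le KI$, the function $\chi'=\chi+c\|\cdot\|^2$ is at most $(1-\delta/2)I$ for small $c$. The upper bound for the closed set $\{\chi'\ge1\}$ gives $\mathbb P(\chi'(\zeta)\ge y)\le e^{-y/(1-\delta/2)+o(y)}$. ∎

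Let $\xi^{k,i}$ be the $k$ ancestral blocks of particle $i$ at time $t_k$, before resampling. Let $\mathcal F_k$ be the history of the sampler up to that moment. Start from the unit mass $\Gamma_0$ on the empty history, and define
$$\hat Z_k=\Gamma_k(1),\qquad\Gamma_k(\varphi)=\frac{\hat Z_{k-1}}{N}\sum_{i=1}^N(G_k\varphi)(\xi^{k,i}).$$
Given $\mathcal F_{k-1}$, the $\xi^{k,i}$ are i.i.d. with law $(\Gamma_{k-1}/\hat Z_{k-1})\otimes\mathrm{Law}(\xi_k)$. Put $P_k\varphi=\mathbb E[G_k\varphi\mid\xi_{1:k-1}]$. For $\varphi\ge0$,

$$\mathbb E[\Gamma_k(\varphi)\mid\mathcal F_{k-1}]=\Gamma_{k-1}(P_k\varphi),\qquad\mathbb E\,\Gamma_k(\varphi)=\mathbb E[w_{t_k}\varphi].\tag{B.2}$$

### B.2 Counting Particles

A *box* is a bounded open product set $U=U_1\times\dots\times U_m$. Let $N_k(U)$ count the particles with $\xi^{k,i}/\sqrt{\log N}\in U_1\times\dots\times U_k$. Let $M_k(U)$ be their $\Gamma_k$-mass, with $M_0=1$. Given $\mathcal F_{k-1}$, the count is binomial with mean
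$$\bar N_k(U)=\frac{N}{\hat Z_{k-1}}\,M_{k-1}(U)\,\mathbb P\big(\xi_k/\sqrt{\log N}\in U_k\big).$$

If $I^k(z_k)=\infty$, the last probability is at most $N^{-2}$ for a small box around $z$ and large $N$. That box is whp empty from stage $k$ on.

Now let $z\in H$ and $\varepsilon>0$. For every sufficiently small box around $z$, and all large $N$, the last probability is within a factor $N^\varepsilon$ of $N^{-I^k(z)}$. By (B.1), every counted particle also has $G_k$ within a factor $N^\varepsilon$ of $N^{Q^k(z)}$. We call such a box an *$\varepsilon$-box* at $z$.

Conditional Markov and Chebyshev inequalities show that whp $N_k\le N^\varepsilon\bar N_k$, and that $N_k\ge\bar N_k/2$ whenever $\bar N_k\ge N^\varepsilon$. So for an $\varepsilon$-box, whp and for every $k$:

- **(a)** $M_k\le M_{k-1}N^{Q^k(z)-I^k(z)+3\varepsilon}$.
- **(b)** If $\bar N_k\ge N^\varepsilon$, then $M_k\ge M_{k-1}N^{Q^k(z)-I^k(z)-3\varepsilon}$.
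- **(c)** If $\bar N_k<N^{-\varepsilon}$, the box is empty from stage $k$ on.

Below, the constants in $O(\varepsilon)$ depend only on $m$. In the case of survival, we also define $\theta_m$ by (4).

**Lemma B.2.** If $\theta_0,\dots,\theta_{k-1}>0$, then $\hat Z_k=N^{1-\theta_k+o_{\mathbb P}(1)}$.

*Proof.* We use induction on $k$, starting from $\hat Z_0=1$, and ignore the blocks after $k$. For an $\varepsilon$-box at $z$ and $l\le k$, iterating (a) gives whp

$$M_l\le N^{-J_{t_l}(z)+O(\varepsilon)},\qquad\bar N_l\le N^{\theta_{l-1}-A_l(z)+O(\varepsilon)}.\tag{B.3}$$

If $z$ violates a constraint in (4), then (c) empties the box once $\varepsilon$ is small enough for this $z$. Otherwise $M_k\le N^{1-\theta_k+O(\varepsilon)}$. Points outside $H$ also have boxes that are whp empty. Finitely many of these boxes cover $\mathcal K$, which proves the upper bound.

Conversely, suppose $A_l(z)<\theta_{l-1}$ for all $l\le k$. For small $\varepsilon$, (b) applies at stages $1,\dots,k$ in turn. It gives whp

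$$\bar N_l\ge N^{\theta_{l-1}-A_l(z)-O(\varepsilon)},\qquad M_l\ge N^{-J_{t_l}(z)-O(\varepsilon)}.\tag{B.4}$$

Since the $\theta_{l-1}$ are positive, multiplying any feasible $z$ by a number slightly less than one makes every constraint strict. The lower bound follows from $\hat Z_k\ge M_k$. ∎

### B.3 Proof of Theorem 2.3, Part 2

Suppose the recursion stops at $\theta_j<0$, where $j\le m-1$. We claim that every noise history $z$ with $\phi_T(z)=0$ lies in a box $U$ for which $M_m(U)/\hat Z_m\to0$ in probability.

*Case 1: $z\notin H$.* A small box is whp empty at stage $m$.

*Case 2: $z\in H$ and $\phi\equiv0$.* Then $A_{j+1}(z)\ge0>\theta_j$. Lemma B.2 determines $\hat Z_j$, so (B.3) holds for $l=j+1$. By (c), a small box is whp empty at stage $m$.

*Case 3: $z\in H$ and $\phi\not\equiv0$.* Take $k$, $z'$ and $\delta$ from Lemma A.2. Choose $\varepsilon$-boxes $U$ at $z$ and $U'$ at $z'$ with the same first $k-1$ factors. Then $M_{k-1}(U)=M_{k-1}(U')$.

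Work on the event that (a)–(c) hold for both boxes and $M_m(U)>0$. By (c), $\bar N_l(U)\ge N^{-\varepsilon}$ for every $l$. We show successively for $l=k,\dots,m$ that
$$\frac{\bar N_l(U')}{\bar N_l(U)}\ge N^{A_l(z)-A_l(z')-O(\varepsilon)},\qquad\frac{M_l(U')}{M_l(U)}\ge N^{J_{t_l}(z)-J_{t_l}(z')-O(\varepsilon)}.$$
The first inequality follows from the mass ratio at stage $l-1$, because the unknown factor $\hat Z_{l-1}$ cancels. If $\varepsilon$ is small compared with $\delta$, it gives $\bar N_l(U')\ge N^\varepsilon$. Then (b) for $U'$ and (a) for $U$ give the second inequality. At $l=m$,
$$\frac{M_m(U)}{\hat Z_m}\le\frac{M_m(U)}{M_m(U')}\le N^{-\delta/2}.$$
This proves the claim.

Finitely many of these open boxes cover the compact set $\mathcal K\cap\{\phi_T=0\}$. By compactness, they also cover $\mathcal K\cap\{|\phi_T|\le2c\}$ for some $c>0$. By (B.1), whp they contain the rescaled history of every particle with $|X_T|\le c\sqrt{\log N}$. The normalized mass of those particles therefore tends to zero. ∎

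**Remark B.3 (Terminal collapse).** Suppose $C_T$ has a negative eigenvalue. In the case of extinction, the proof above applies unchanged. In the case of survival, $\theta_m<1$ by Lemma A.1, and $\hat Z_m=N^{1-\theta_m+o_{\mathbb P}(1)}$. By (B.2) and Proposition 2.2, the expected $\Gamma_m$-mass of $\{|X_T|\le c\sqrt{\log N}\}$ is at most $N^{Kc^2+o(1)}$. For small $c$, the output again escapes.

## C The Exact Rate

Throughout this section we assume survival and $C_T\succ0$. We use two classical inequalities for i.i.d. real variables $Y^1,\dots,Y^N$.

The von Bahr–Esseen (1965) inequality gives, for $1\le p\le2$,

$$\mathbb E\Big|\sum_i(Y^i-\mathbb EY^i)\Big|^p\le8N\,\mathbb E|Y^1|^p.\tag{C.1}$$

Write $\mathcal L(Y,\ell)=\sup_y\mathbb P(y\le Y\le y+\ell)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) gives, for $0<\ell\le L$ and an absolute constant $K$,

$$\mathcal L\Big(\sum_iY^i,L\Big)\le\frac{KL}{\ell\sqrt{N(1-\mathcal L(Y^1,\ell))}}.\tag{C.2}$$

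### C.1 The Future Weight of a Particle

For $1\le k\le m$, start (2) from $x$ at time $t_k$ and put
$$\Psi_kf(x)=\mathbb E[G_{k+1}\cdots G_m\,f(X_T)].$$
Let $V_k(x)$ be the infimum of $\frac12\int_{t_k}^T(|\eta|^2+\phi^\top\Lambda\phi)$ over controls, with $\phi_{t_k}=x$.

**Lemma C.1.** The infimum is attained, $V_k$ is a quadratic form, and
$$|\log\Psi_k1(x)+V_k(x)|\le K(1+|x|).$$
For bounded $B$, we have $\Psi_k\mathbf 1_B(x)/\Psi_k1(x)\to0$ as $|x|\to\infty$.

*Proof.* The case $k=m$ is immediate. Otherwise let $\zeta=\xi_{k+1:m}$, with rate function $I$. Let $\chi(x,\zeta)=-\frac12\int_{t_k}^T\phi^\top\Lambda\phi$ for the linear system started at $x$.

Apply Lemma A.1 to histories whose first $k$ blocks vanish. It gives $I-\chi(0,\cdot)\ge cI$. So $I-\chi(x,\cdot)$ has a unique minimizer $y^x$, which is linear in $x$, and $V_k$ is quadratic.

The endpoint $e(x)$ of the optimal path is also linear in $x$. Suppose $e(x)=0$ with $x\ne0$. Extend the path to $[0,t_k]$ with zero control. Lemma A.2 then improves it by a change after $t_k$, a contradiction. Hence $|e(x)|\ge c|x|$.

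Now shift $\zeta$ by $y^x$. The term
$$\chi(x,y^x+\zeta)-\chi(x,y^x)-\chi(0,\zeta)$$
is a continuous linear functional of $\zeta$. By first-order optimality, it agrees on the Cameron–Martin space with the inner product against $y^x$. It therefore cancels the Wiener integral in the Cameron–Martin formula. Using (B.1) for the restarted process, we obtain
$$\Psi_kf(x)=e^{-V_k(x)}\,\mathbb E\big[e^{\chi(0,\zeta)+\epsilon_1}f(e(x)+\epsilon_2)\big],$$
where $|\epsilon_1|\le K(1+|x|+\|\zeta\|)$ and $|\epsilon_2|\le K(1+\|\zeta\|)$.

For $f=1$, Lemma B.1 gives the stated estimate. For $f=\mathbf 1_B$, the integrand vanishes unless $\|\zeta\|\ge c|x|-K$. Lemma B.1 then bounds the expectation by $Ke^{K|x|-c|x|^2}$, which proves the last claim. ∎

Define the continuous quadratic form $F_k=Q^k-V_k(\phi_{t_k})$ in the first $k$ blocks. By (B.1) and Lemma C.1,

$$\big|\log\big(G_k\Psi_k1(X_{t_k})\big)-F_k(\xi)\big|\le K(1+\|\xi_{1:k}\|).\tag{C.3}$$

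Let $\underline J_k$ be the minimum of $J_T$ over the blocks after $k$. By the definitions and Lemma A.1,

$$\underline J_k=A_k-F_k,\qquad\underline J_k\ge cI_{t_k},\qquad A_k\le R_k\underline J_k .\tag{C.4}$$

### C.2 The Upper Bound

Let $|f|\le2$ and $Y_k=G_k\Psi_kf(X_{t_k})$. Write $Y_k^i$ for its value on particle $i$. By (B.2) and Proposition 2.2, the following sum telescopes:
$$\Gamma_m(f(X_T))-\int fh_T=\sum_{k=1}^mD_k,\qquad D_k=\frac{\hat Z_{k-1}}N\sum_{i=1}^N\big(Y_k^i-\mathbb E[Y_k^i\mid\mathcal F_{k-1}]\big).$$

Take $0<\kappa<1/R_k$ and $p=1/(1-\kappa)\in(1,2)$. Apply (C.1) conditionally, and then (B.2):

$$\mathbb E\Big[\big(N/\hat Z_{k-1}\big)^{p-1}|D_k|^p\Big]\le8\,\mathbb E\big[G_1\cdots G_{k-1}|Y_k|^p\big].\tag{C.5}$$

By (B.1) and (C.3), the integrand on the right is at most $\exp(\chi+K(1+\|\xi_{1:k}\|))$, where $\chi=Q_{t_{k-1}}+pF_k$. By (C.4),
$$I_{t_k}-\chi=p(\underline J_k-\kappa A_k)\ge p(1-\kappa R_k)\underline J_k\ge cI_{t_k}.$$
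Lemma B.1 shows that the right side of (C.5) is finite, uniformly in $f$. Hence $D_k=O_{\mathbb P}((\hat Z_{k-1}/N)^\kappa)$.

Put $\rho_k=\theta_{k-1}/R_k$. Use Lemma B.2 and take $\kappa$ close to $1/R_k$. For every $\varepsilon>0$,

$$\sup_{|f|\le2}\mathbb P\big(|D_k|>N^{-\rho_k+\varepsilon}\big)\to0.\tag{C.6}$$

Taking $f=1$ shows that $\hat Z_m\to\int h_T$ in probability. Applying the decomposition to $f-p_T(f)$ and dividing by $\hat Z_m$ proves the upper bound in Theorem 2.3. The error is bounded, so its expectation also tends to zero uniformly in $f$. This gives convergence of the output law in total variation.

### C.3 The Lower Bound

Take $f=\mathbf 1_B-p_T(B)$. By Lemma C.1,

$$-\Psi_kf(x)\ge\tfrac12p_T(B)\,\Psi_k1(x)>0\quad\text{for large }|x|.\tag{C.7}$$

Let $k$ be the **last** index with $\rho_k=\rho$. From now on, $\mathcal L$ refers to conditional laws given $\mathcal F_{k-1}$. We claim that for every small $\varepsilon_0>0$,

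$$\mathcal L(D_k,N^{-\rho-\varepsilon_0})\to0\quad\text{in probability.}\tag{C.8}$$

This claim suffices. The terms $D_l$ with $l<k$ are $\mathcal F_{k-1}$-measurable. By (C.6), the terms with $l>k$ sum to at most $N^{-\rho-2\varepsilon_0}$ in absolute value, whp. On that event, $|\sum_lD_l|\le N^{-\rho-2\varepsilon_0}$ would confine $D_k$ to an $\mathcal F_{k-1}$-measurable interval of length $4N^{-\rho-2\varepsilon_0}$. By (C.8), this has vanishing probability. Dividing by $\hat Z_m$ gives the lower bound.

We prove (C.8) in two cases.

*Case 1: $R_k>2$.* Fix a small $\delta>0$. Constants $K$ below do not depend on $\delta$. Choose $z\in H$ with $A_k(z)/J_T(z)>R_k-\delta$. After a small perturbation of its initial point, we may assume $\phi_{t_k}\ne0$. Scale $z$ so that $J_T(z)=\rho-\delta$. Then
$$A_l(z)\le R_l(\rho-\delta)\le\theta_{l-1}-2\delta\quad\text{for all }l,$$
and, since $R_k\rho=\theta_{k-1}$,
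$$F_k(z)\ge A_k(z)-J_T(z)\ge\theta_{k-1}-\rho-K\delta .$$

Choose small boxes $U$ at $z$ and $U^0$ at $0$, with $|\phi_{t_k}|$ bounded away from zero on $U$. Both centres satisfy all constraints strictly. By (B.4), whp $\bar N_k(U)$ and $\bar N_k(U^0)$ are at least $N^\delta$. A stage-$k$ particle thus lies in each box with conditional probability at least $N^{\delta-1}$.

Put $\tilde Y=(\hat Z_{k-1}/N)Y_k^1$. By Lemma B.2, (C.3) and (C.7), whp
$$|\tilde Y|\ge N^{-\rho-K\delta}\ \text{ on }U,\qquad|\tilde Y|\le N^{-\theta_{k-1}+K\delta}\le N^{-2\rho+K\delta}\ \text{ on }U^0 .$$
For small $\delta$ and large $N$, no interval of length $\ell=\frac12N^{-\rho-K\delta}$ meets both ranges. Hence $N(1-\mathcal L(\tilde Y,\ell))\ge N^\delta$. Inequality (C.2) with $L=\ell$ gives $\mathcal L(D_k,\ell)\le KN^{-\delta/2}$. Taking $K\delta<\varepsilon_0$ proves (C.8).

*Case 2: $R_k=2$.* We first record a local law of large numbers. If $\varphi\ge0$ is bounded and has bounded support, then

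$$\Gamma_l(\varphi)\to\mathbb E[w_{t_l}\varphi]\quad\text{in probability.}\tag{C.9}$$

Indeed, $G_l$ is bounded on bounded sets by (B.1). The conditional mean of $\Gamma_l(\varphi)$ is $\Gamma_{l-1}(P_l\varphi)$. Its conditional variance is at most $(\hat Z_{l-1}/N)\,\Gamma_{l-1}(P_l(G_l\varphi^2))$. Both new test functions are bounded with bounded support, and $\hat Z_{l-1}/N\to0$ in probability by survival. So (C.9) follows by induction.

For a single copy of (2), $X_{t_k}$ is within distance $K$ of a nondegenerate Gaussian. Thus $\mathbb P(Y_k<0)>0$ by (C.7). Since $\mathbb E[G_1\cdots G_{k-1}Y_k]=\int fh_T=0$, also $\mathbb P(Y_k>0)>0$. Choose $\ell>0$ and $K_0<\infty$ so that both events
$$\mathcal E_\pm=\{\pm Y_k\ge\ell,\ \|\xi_{1:k}\|\le K_0\}$$
have positive probability.

A stage-$k$ particle lies in $\mathcal E_\pm$ with conditional probability $\Gamma_{k-1}(\varphi_\pm)/\hat Z_{k-1}$, where $\varphi_\pm=\mathbb P(\mathcal E_\pm\mid\xi_{1:k-1})$. By (C.9), or directly if $k=1$, both numerators converge to positive constants. So whp
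$$1-\mathcal L(Y_k^1,\ell)\ge c/\hat Z_{k-1}.$$

Put $N'=N/\hat Z_{k-1}=N^{2\rho+o_{\mathbb P}(1)}$. For $\varepsilon_0<\rho$, apply (C.2) with $L=N'N^{-\rho-\varepsilon_0}$, which whp exceeds $\ell$:
$$\mathcal L(D_k,N^{-\rho-\varepsilon_0})\le K\sqrt{N'}\,N^{-\rho-\varepsilon_0}\to0\quad\text{in probability.}$$
This proves (C.8) and completes the proof of Theorem 2.3. ∎

## D Explicit Forms and the Correction

### D.1 Proof of Proposition 2.4

**(a)** Let $\lambda=\sup\{Q_{t_1}:I_{t_1}\le1\}$. Since $A_1=I_{t_1}$, homogeneity gives $\theta_1=\min\{1,2-\lambda\}$.

If $p>0$ and $p\lambda<1$, then $\mathbb Ew_{t_1}^p<\infty$ by (B.1) and Lemma B.1. If $p\lambda>1$, some $z$ has $pQ_{t_1}(z)>I_{t_1}(z)$. A small box at $z$ then gives $\mathbb Ew_{t_1}^p\ge N^c$ for all large $N$, so the moment is infinite. Hence $p^*=1/\lambda$.

**(b)** Put $y=\frac12C_0|x|^2$ and $e_t=\frac12\int_0^t|\eta|^2$. By (A.1),
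$$J_t=c(t)y+e_t,\qquad A_k=c(t_{k-1})y+e_{t_k}.$$
We may therefore take $\eta=0$ in (4). The constraints become $c(t_l)y\le\theta_l$ for $l<k$. Those with $c(t_l)\le0$ hold automatically, and the others have $\theta_l=1$. So $y$ ranges over $[0,1/\max_{l<k}c(t_l)]$, which gives $\theta_k$. The same formulas give $R_k=\max\{2,c(t_{k-1})/c(T)\}$, and hence $\rho$.

**(c)** The matrix $S_t$ is the Gramian of the map $z\mapsto\phi_t$ for the norm $\sqrt{2I_t}$. Thus $\frac12\phi_t^\top S_t^{-1}\phi_t\le I_t$. For feasible $z$ and $t\in(t_{l-1},t_l]$ with $l\le k$,
$$I_t\le A_l+Q_{t_{l-1}}\le1+\int_0^t\lambda_+(-S_\tau\Lambda_\tau)\,I_\tau\,d\tau .$$
Gronwall's inequality bounds $I_{t_k}$ by the exponential in the statement. By (A.1), $J_{t_k}\ge-\lambda_+(-S_{t_k}C_{t_k})\,I_{t_k}$.

**(d)** Fix $t$ and put $e=\frac12\int_0^t|\tilde\eta|^2$. By (A.1),
$$J_t=\tfrac12\phi_t^\top C_t\phi_t+e,\qquad J_T=\Big(\tfrac12\phi_T^\top C_T\phi_T+\tfrac12\int_t^T|\tilde\eta|^2\Big)+e .$$
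The matrix $\Sigma_t$ is the Gramian of $\dot\phi=\tilde b\phi+\sigma\tilde\eta$, solved backwards from $T$. Given $\phi_t$, the minimum of the bracket is therefore $\frac12\phi_t^\top\Sigma_t^{-1}\phi_t$. The value $e\ge0$ can be chosen independently. It follows that
$$\max\{2,\sup J_t/J_T\}=\max\{2,\lambda_+(C_t\Sigma_t)\}.$$
The first claim follows from $|A_k-J_{t_k}|=|Q^k|\le K\Delta J_T$, where $K$ does not depend on the grid. The second follows from $A_1\ge J_0$. ∎

### D.2 Proof of Theorem 2.5

The corrected model satisfies Assumption 2.1, with precision $\bar C_t$ and $\bar a_t=-\frac12\bar C_t^{-1}\dot{\bar C}_t$. It has $\bar h_T=h_T$, and
$$\bar\Lambda=\dot{\bar C}+\bar C\bar a+\bar a^\top\bar C=0 .$$
Thus $Q_t$, $V_k$ and $F_k$ all vanish. By (B.1), (C.3) and Lemma B.1, the variables $G_k$ and $Y_k$ have moments of every order.

Inequality (C.5) therefore holds with $p=2$ and a finite right side. Also $\hat Z_{k-1}=O_{\mathbb P}(1)$, because its mean is finite by (B.2). Hence each $D_k$ is $O_{\mathbb P}(N^{-1/2})$. Dividing by $\hat Z_m$, which converges to $\int h_T>0$ in probability, completes the proof. ∎
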